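# Sorting versus Sampling Pauli Operators in Grouped Direct Fidelity Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct fidelity estimation becomes cheaper when commuting Pauli operators are measured together, and the groups are commonly built by a greedy heuristic, sorted insertion. In dimension $d=2^n$, $d+1$ groups always suffice, while no grouping has more than $d^2-1$. We ask where the heuristic falls between these extremes and show that both exponents occur. For an explicit pure target and a suitable order of its tied coefficients, sorted insertion returns $d^{2-o(1)}$ groups, and the estimator has variance $d^{1-o(1)}$, almost as if nothing had been grouped. For general observables, even without ties, its worst-case approximation ratio is $d^{1-o(1)}$. In contrast, for every target, dropping negligible coefficients and randomly perturbing the others by a relative amount $1/\mathrm{poly}(n)$ before sorting leaves only $d\,\mathrm{poly}(n)$ groups.

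## 1 Introduction

Checking that a quantum device prepares the intended state is a basic experimental task. Direct fidelity estimation (DFE) does this by measuring Pauli operators sampled according to their weight in the target state [1, 2]. For a generic target on $n$ qubits it needs a number of copies proportional to $d=2^n$. Recording several commuting operators from each copy lowers this cost. Local Pauli bases give a cost sublinear in $d$ [3], and entangled bases give a constant one [4].

Barberà-Rodríguez, Navarro and Zambrano brought Pauli grouping into DFE [5], and the approach has since been extended to channels [6]. Their groups come from sorted insertion (SI) [7], which lists the operators by decreasing weight and puts each into the first group that accepts it. For Haar-random targets and fully commuting groups, they observe that the number of groups $g$ grows polynomially with $d$. This raises the question of the exponent. The nontrivial Pauli strings can be split into $d+1$ commuting families [8, 9], whereas leaving them ungrouped gives $d^2-1$. The single-shot variance of the grouped estimator on the maximally mixed state is essentially $g/d$, so the exponent decides whether the protocol is efficient.

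SI is known to be suboptimal on some instances [10], and optimal grouping is NP-hard [11]. However, we know of no nontrivial bound on its output in terms of the number of qubits. SI is a greedy graph coloring, and on general graphs greedy coloring can be very poor in a bad order [12] and even in a random order [13]. Those examples do not settle the question, because a commutation matrix has rank at most $2n$ over $\mathbb F_2$. The textbook bad instance, the crown graph, therefore fits on $n$ qubits only with $\mathcal O(n)$ vertices.

Here we determine the exponent in the worst case and in the smoothed sense of Spielman and Teng [14]. In the worst case it is 2, even for a pure target. In the smoothed case it is 1, for every target. Both the upper bound and its consequences come from one inequality: if strings are inserted in the order in which weighted sampling draws them, the expected fraction of the weight outside the first $k$ groups is at most $\frac32e^{-k/(n(d+1))}$.

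Section 2 recalls grouped DFE and fixes notation. Section 3 derives the bounds, Section 4 compares them with the data of Ref. [5], and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Direct fidelity estimation

Let $\sigma$ be the experimental state, and write the pure target as

$$
\rho=\frac{\mathbb 1}{d}+\sum_{P\in R}\frac{b_P}{\sqrt d}P,\qquad \sum_{P\in R}b_P^2=1-\frac1d ,
$$

where $R$ contains the non-identity Pauli strings with $b_P\ne0$. Partition $R$ into commuting groups $G_1,\dots,G_g$. Let $\mathbf b_k$ be the coefficient vector of $G_k$, and let $H_k=\sum_{P\in G_k}b_PP/\sqrt d$.

One round of grouped DFE [5] picks $k$ with probability $p_k$, measures $H_k$ on $m_k$ copies, and returns $1/d$ plus the mean outcome divided by $p_k$. This is an unbiased estimator of $\mathrm{Tr}(\rho\sigma)$. For $\sigma=\mathbb 1/d$, its variance times the mean number of copies is

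$$
\Big(\frac1d\sum_k\frac{\|\mathbf b_k\|^2}{p_km_k}\Big)\Big(\sum_kp_km_k\Big). \tag{1}
$$

Dividing by $\epsilon^2$ gives the number of copies needed for mean squared error $\epsilon^2$. With single shots and the sampling rule $p_k\propto\|\mathbf b_k\|^2$ of Ref. [5], Eq. (1) equals $(1-1/d)\,g/d$. By the Cauchy–Schwarz inequality, its minimum over all choices is

$$
K=\frac1d\Big(\sum_k\|\mathbf b_k\|\Big)^2\le\frac gd\le d. \tag{2}
$$

We call $K$ the *cost* of the grouping, and use the same definition for any traceless observable. Up to normalization, it is the quantity that SI was designed to reduce [7].

A lower bound on $K$ bounds the worst case over $\sigma$ from below. An upper bound on $K$ controls the average single-shot variance over any ensemble of states $\sigma$ with mean $\mathbb 1/d$. Appendix B gives a setting in which $g/d$ controls the variance for every $\sigma$.

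### 2.2 Grouping Pauli operators

We consider non-overlapping groups under full commutativity. Given an order on $R$, *insertion* places each string into the first group with all of whose members it commutes, and opens a new group if there is none. SI is insertion by decreasing $|b_P|$, with ties resolved by the order of the input list.

Up to a phase, a Pauli string is $X^uZ^v$, and we identify it with $(u,v)\in\mathbb F_2^{2n}$. Two strings commute exactly when the symplectic form $u\cdot v'+u'\cdot v$ vanishes. The span $U$ of a group satisfies $U\subseteq U^\perp$, so $\dim U\le n$. The group accepts precisely the strings in $U^\perp$. A subspace with $L=L^\perp$ is called Lagrangian.

Given positive weights $w(x)$ on $R$, we write $w(A)=\sum_{x\in A}w(x)$. The *$w$-random order* is obtained by drawing strings without replacement, with probabilities proportional to $w$.

## 3 Method

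### 3.1 A single insertion

We score an unfinished group by the weight that a random completion of it would contain. Scores of this kind are used to derandomize measurement schemes [15]. Our aim here is to show that a randomly drawn string does not lower the score on average.

For $U\subseteq U^\perp$, let $L_U$ be a uniformly random Lagrangian containing $U$. The symplectic group of $U^\perp/U$ is transitive on nonzero vectors. Hence every $x\in U^\perp\setminus U$ lies in $L_U$ with the same probability, which by counting is

$$
\theta(U)=\frac{1}{2^{\,n-\dim U}+1}.
$$

Let $A\subseteq U^\perp\setminus U$ be a nonempty set of weighted strings, and draw $x\in A$ with probability $w(x)/w(A)$. The law of $L_{U+\langle x\rangle}$ is that of $L_U$ conditioned on containing $x$. Therefore

$$
\begin{aligned}
\mathbb E\,w(A\cap L_{U+\langle x\rangle})
&=\sum_{x\in A}\frac{w(x)}{w(A)}\,\frac{\mathbb E\big[w(A\cap L_U)\,\mathbf 1_{x\in L_U}\big]}{\theta(U)}\\
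&=\frac{\mathbb E\big[w(A\cap L_U)^2\big]}{\theta(U)\,w(A)}\;\ge\;\theta(U)\,w(A).
\end{aligned} \tag{3}
$$

The last step is Jensen's inequality, since $\mathbb E\,w(A\cap L_U)=\theta(U)w(A)$.

### 3.2 Insertion in a random order

We now run insertion on an arbitrary set $R$ in the $w$-random order. Many groups grow at once and compete for the same strings, so we first assign each string to one of them.

Suppose that $g$ groups are currently open, with spans $U_1,\dots,U_g$, and put $U_{g+1}=\{0\}$. The *holder* $k(x)$ of $x\in R$ is the least $k$ with $x\in U_k^\perp$. We call $x$ *settled* if $x\in U_{k(x)}$. Since spans only grow, we have the following facts.

1. A settled string stays settled, keeps its holder, and ends in that group. Inserting it changes no span.
2. Every string already inserted is settled.
3. Inserting an unsettled string $x$ raises $\dim U_{k(x)}$ by one.

We call an insertion of the third kind a *step*. Given the past, the string of the next step is drawn from the unsettled strings with probability proportional to $w$. The number $N$ of steps so far satisfies

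$$
N=\sum_{k\le g}\dim U_k\le ng. \tag{4}
$$

Define the score $\pi(x)=\Pr[x\in L_{U_{k(x)}}]$ if $k(x)\le g$, and $\pi(x)=0$ if $k(x)=g+1$. Our potential is

$$
\Psi=\sum_{x\in R}w(x)\big(1-\pi(x)\big).
$$

Initially $\Psi=w(R)$. Settled strings have score 1, and unsettled strings have score at most $1/3$. If $\omega$ is the total unsettled weight, it follows that

$$
\tfrac23\,\omega\le\Psi\le\omega. \tag{5}
$$

Let $A_k$ be the set of unsettled strings with holder $k$. Condition on the next step inserting a string $x\in A_k$, and mark the values after the step with a prime.

Strings outside $A_k$ keep their holders and scores. Each $y\in A_k$ has

$$
\pi'(y)\ge\Pr[y\in L_{U_k+\langle x\rangle}].
$$

Indeed, equality holds if $y$ commutes with $x$, and otherwise the right side is zero. By Eq. (3),

$$
\mathbb E\sum_{y\in A_k}w(y)\pi'(y)\ge\theta(U_k)\,w(A_k).
$$

For $k\le g$, the right side is the value of this sum before the step. For $k=g+1$, the previous value is zero and $\theta(U_k)=1/(d+1)$.

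Let $s=w(A_{g+1})/\omega$ be the probability that the step opens a group. Since $w(A_{g+1})\ge s\Psi$, we obtain

$$
\mathbb E[\Psi'\mid\text{old group}]\le\Psi,\qquad
\mathbb E[\Psi'\mid\text{new group}]\le\Big(1-\frac{s}{d+1}\Big)\Psi. \tag{6}
$$

The gain is small when $s$ is small, but by Eq. (4) at least one step in $n$ opens a group. To combine these facts, set

$$
\lambda=\frac1{n(d+1)},\qquad M=\Psi\,e^{2\lambda g-\lambda N/n}.
$$

Equation (6) gives

$$
\begin{aligned}
\mathbb E[M']&\le Me^{-\lambda/n}\Big[1+s(e^{2\lambda}-1)-\frac{e^{2\lambda}s^2}{d+1}\Big]\\
&\le Me^{-\lambda/n}\big[1+(d+1)\sinh^2\lambda\big],
\end{aligned}
$$

where the second line maximizes over real $s$. Using $\sinh^2\lambda\le\lambda^2(1+\lambda^2)$ and $\lambda\le1/(2n)$, we find

$$
(d+1)\sinh^2\lambda\le\frac\lambda n\Big(1+\frac{\lambda}{2n}\Big)\le e^{\lambda/n}-1 .
$$

Thus $M$ is a supermartingale.

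Stop the process when group $k$ opens, or when all strings are settled if that happens first. This takes at most $|R|$ steps, so $\mathbb E M\le w(R)$ at the stopping time. At that time $M\ge\Psi e^{\lambda k}$, by Eq. (4) in the first case and because $\Psi=0$ in the second. Every string that ends outside the first $k$ groups is still unsettled. With Eq. (5), this proves our first result.

**Result 1.** *For any set $R$ of non-identity $n$-qubit Pauli strings and any positive weights, run insertion in the $w$-random order. The weight $w_{>k}$ that ends outside the first $k$ groups satisfies*

$$
\mathbb E\,w_{>k}\le\frac32\,w(R)\exp\Big(-\frac{k}{n(d+1)}\Big). \tag{7}
$$

If the final number of groups $g$ exceeds $k$, then $w_{>k}$ is at least the smallest weight $w_{\min}$. By Markov's inequality, with probability at least $1-\delta$,

$$
g\le\Big\lceil n(d+1)\ln\frac{3\,w(R)}{2\delta\,w_{\min}}\Big\rceil. \tag{8}
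$$

In particular, a uniformly random order gives $\mathcal O(n^2d)$ groups for every set $R$, with probability at least $1-1/d$.

### 3.3 Perturbed sorting and importance sampling

To apply Eq. (8) to SI, first discard the strings with $|b_P|<\epsilon/d$, following the truncation idea of Ref. [1]. The discarded part of $\rho$ has Hilbert–Schmidt norm at most $\epsilon$, so the bias is at most $\epsilon$.

Fix $\eta>0$ and draw independent standard exponential variables $\xi_P$. Sort by the perturbed keys $|b_P|\,\xi_P^{-\eta}$, which typically differ from $|b_P|$ by a relative amount of order $\eta$. The estimator still uses the true coefficients.

This is the order in which independent exponential clocks with rates $w(P)=|b_P|^{1/\eta}$ ring, so it is the $w$-random order. Here $w(R)\le d^2$ and $w_{\min}\ge(\epsilon/d)^{1/\eta}$. Hence, for every target and with probability at least $1-\delta$,

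$$
g\le\Big\lceil n(d+1)\Big(\ln\frac{3d^2}{2\delta}+\frac1\eta\ln\frac d\epsilon\Big)\Big\rceil. \tag{9}
$$

For $\epsilon,\delta\ge1/d$, this is $\mathcal O(n^2d/\eta)$ when $\eta\le1$. An inverse-polynomial perturbation therefore gives $d\,\mathrm{poly}(n)$ groups and polynomial cost.

The choice $\eta=1/2$ has $w(P)=b_P^2$. It inserts the strings in the order in which the importance sampling of standard DFE first draws them, and here the cost can be bounded without truncation. Put $z=e^{-\lambda/2}$. The Cauchy–Schwarz inequality and summation by parts give

$$
dK\le\frac1{1-z}\sum_kw(G_k)z^{1-k}
=\frac{w(R)}{1-z}+\sum_{k\ge1}w_{>k}\,z^{-k}.
$$

By Eq. (7) and $w(R)\le1$, the expectation is at most $(1+\frac32z)/(1-z)\le1+5/\lambda$. Thus, for every pure target,

$$
\mathbb E\,K\le\frac{5n(d+1)+1}{d}=\mathcal O(n). \tag{10}
$$

### 3.4 A bad order

We now show that an unperturbed order can produce almost $d^2$ groups. The plan is to find many Lagrangians, each spanned by strings that belong to none of the others. We separate them with a height function, in the spirit of constructions of graphs with many induced matchings [16]. From here on, $n$ is a sufficiently large multiple of 4.

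It is convenient to label strings as products of $2n$ Majorana operators, that is, by subsets $y\subseteq\{1,\dots,2n\}$. Addition is symmetric difference. The symplectic form, and a quadratic form whose polarization it is, are

$$
\langle y,y'\rangle=|y||y'|+|y\cap y'|,\qquad Q(y)=\binom{|y|}{2}\pmod 2 .
$$

**Layers.** Consider the sequence

$$
0,\,1,\,0,\,1,\,4,\,9,\dots,q^2,\dots,9,\,4,\,1,\,0,
$$

with $q$ the largest integer for which the sum is at most $n$. The deficit is below $5q^2$. By Lagrange's four-square theorem, it is a sum of at most eight positive squares, none exceeding $q^2$. Repeat those entries next to their occurrences in the descending part.

We obtain a sequence $a_0,\dots,a_\ell$ with

$$
\sum_ta_t=n,\qquad \ell=\mathcal O(n^{1/3}),\qquad|\sqrt{a_t}-\sqrt{a_{t-1}}|\le1 .
$$

Split the $2n$ positions into layers $t=1,\dots,\ell$ of sizes $n_t=a_{t-1}+a_t$. Call $x$ *admissible* if it contains exactly $a_t$ positions of layer $t$, for every $t$.

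The last property of the sequence gives $(a_t-a_{t-1})^2\le2n_t$. The entropy bound on binomial coefficients then yields

$$
\binom{n_t}{a_t}\ge\frac{2^{n_t}e^{-(a_t-a_{t-1})^2/n_t}}{n_t+1}\ge\frac{2^{n_t}}{e^2(2n+1)} .
$$

Choose a maximal family $\mathcal X$ of admissible sets with pairwise Hamming distances greater than 8. A ball of radius 8 has at most $(2n+1)^8$ points, so

$$
|\mathcal X|\ge\frac{4^n}{e^{2\ell}(2n+1)^{\ell+8}}=d^2\,n^{-\mathcal O(n^{1/3})}. \tag{11}
$$

**The subspaces.** A set $x\in\mathcal X$ has $a_t$ occupied positions in layer $t$ and $a_t$ empty positions in layer $t+1$. Match these in any way. This splits all positions into $n$ pairs $c_1,\dots,c_n$, depending on $x$, each of which meets $x$ once. Define

$$
L_x=\operatorname{span}\{x,\ c_i+c_j:i<j\},\qquad B_x=\{x+c_i+c_j:i<j\}.
$$

We have $\langle c_i,c_j\rangle=0$ and $\langle x,c_i\rangle=1$, so the generators of $L_x$ commute. The vectors $x,c_1,\dots,c_n$ are independent, so $\dim L_x=n$ and $L_x$ is Lagrangian. Its generators have sizes divisible by 4, so $Q$ vanishes on it. Sums of two elements of $B_x$ give every $c_i+c_j$, and hence $B_x$ spans $L_x$.

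The property we need is

$$
B_x\cap L_{x'}=\varnothing\qquad\text{for distinct }x,x'\in\mathcal X. \tag{12}
$$

Suppose that $y$ lies in this intersection. Layers 1 and 2 have one position each, and these two positions form a pair in every matching. As an element of $B_x$, the set $y$ contains exactly one of them. It is therefore not a union of pairs of $x'$, and we must have $y=x'+\sum_{i\in I}c_i'$ for some $I$.

Let the height $h(y)$ be the sum of the layer indices of the elements of $y$. All admissible sets have the same height $h_0$. Adding one of its pairs to an admissible set moves one element up by one layer. The two descriptions of $y$ give $h(y)=h_0+2=h_0+|I|$, so $|I|=2$. Then $x$ and $x'$ are both at distance 4 from $y$, contradicting the choice of $\mathcal X$. This proves Eq. (12).

**The order.** Insert the sets $B_x$ one after another. By induction, each earlier group spans some $L_{x'}=L_{x'}^\perp$, and by Eq. (12) it rejects every string of $B_x$. Hence $B_x$ forms a new group.

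Give these strings strictly decreasing coefficients in $[1,2]$, so that SI follows this order. Its cost is at least $|\mathcal X|^2\binom n2/d$. The partition into $d+1$ commuting families [8] has cost at most $4(d+1)|\mathcal X|\binom n2/d$. The ratio is at least $|\mathcal X|/(4(d+1))$.

Conversely, every commuting group has fewer than $d$ strings. Every grouping therefore has cost between $\|\mathbf b\|_1^2/d^2$ and $\|\mathbf b\|_1^2/d$. We have shown the following.

**Result 2.** *Over $n$-qubit observables, the largest ratio of the cost of SI to the optimal cost lies between $d\,n^{-\mathcal O(n^{1/3})}$ and $d$. The lower bound is attained without ties, on an instance where SI returns $d^2n^{-\mathcal O(n^{1/3})}$ groups.*

### 3.5 A pure target

The coefficients of a pure state cannot be prescribed freely. We instead embed the construction in a state with a large set of equal coefficients. Identify $\mathbb F_2^n$ with $\mathbb F_{\sqrt d}\times\mathbb F_{\sqrt d}$, and let

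$$
|\psi\rangle=\frac1{\sqrt{|T|}}\sum_{t\in T}|t\rangle,\qquad T=\{(y,y^3):y\in\mathbb F_{\sqrt d}\}. \tag{13}
$$

Let $D$ be the set of sums of two distinct elements of $T$. Appendix A establishes three facts.

1. The non-diagonal strings with nonzero coefficient form the set $S=\{(u,v):u\in D,\ u\cdot v=0\}$. All of them have $|b_P|=2/d$.
2. The diagonal strings with nonzero coefficient have $|b_P|>2/d$, and they span all diagonal strings.
3. For all but a fraction $\mathcal O(1/d)$ of the vectors $u$, we have $|D\cap(D+u)|\ge d/5$.

SI therefore begins with one diagonal group, which rejects all of $S$. It then processes $S$ in the order of the input list.

We use two standard facts about nondegenerate quadratic forms on $\mathbb F_2^{2n}$ [17]. Any two that vanish on some $n$-dimensional subspace are isometric. Also, by Witt's theorem, the isometry group is transitive on the nonzero zeros of the form.

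Let $\varphi$ be a uniformly random isometry from $Q$ to the form $u\cdot v$. It preserves commutation. For $y\in L_x$, the string $\varphi(y)$ belongs to $S$ exactly when its $u$-part belongs to $D$. Call $x$ *good* if $\varphi(B_x)\cap S$ spans $\varphi(L_x)$. We show that each $x$ is good with probability $1-o(1)$.

Fix $i<j$ and a set of $n/2$ indices $l$ other than $i$ and $j$. The vectors

$$
y_0=c_i+c_j,\qquad y_l=x+c_i+c_l
$$

are independent elements of $L_x$. Both $y_l$ and $y_l+y_0$ belong to $B_x$. Let $u_0$ and $u_l$ be the $u$-parts of $\varphi(y_0)$ and $\varphi(y_l)$.

The form $u\cdot v$ has $(d-1)(d/2+1)$ nonzero zeros, of which $d-1$ have $u=0$. A union bound over linear combinations shows that the $u$-parts are linearly dependent with probability at most $2^{n/2+1}\cdot2/d$. Conditioned on linear independence, they are uniform among independent tuples, because $(u,v)\mapsto(Cu,C^{-\mathsf T}v)$ is an isometry for every invertible $C$. Their law is thus within total variation distance $\mathcal O(d^{-1/2})$ of independent uniform vectors.

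By the third fact above, except with probability $(4/5)^{n/2}+\mathcal O(d^{-1/2})$, some $l$ has both $u_l\in D$ and $u_l+u_0\in D$. In that event $\varphi(B_x)\cap S$ is nonempty and its span contains $\varphi(c_i+c_j)$. If this happens for all $i<j$, the span also contains $\varphi(x)$, and $x$ is good. A union bound over the pairs proves the claim.

Fix $\varphi$ for which at least half of $\mathcal X$ is good. Begin the list of $S$ with the sets $\varphi(B_x)\cap S$ for good $x$, one after another. As in Section 3.4, each opens its own group. Later insertions only enlarge these groups or add others, and each of them has $\|\mathbf b_k\|\ge2/d$. Thus $g\ge|\mathcal X|/2$ and $K\ge|\mathcal X|^2/d^3$, and Eq. (11) gives our last result.

**Result 3.** *For the pure target in Eq. (13), there is an order of the input list for which SI has*

$$
g\ge d^2\,n^{-\mathcal O(n^{1/3})},\qquad K\ge d\,n^{-\mathcal O(n^{1/3})}. \tag{14}
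$$

With these groups, the estimator of Section 2.1 needs $d^{1-o(1)}/\epsilon^2$ copies for mean squared error $\epsilon^2$, whatever the sampling probabilities and shot numbers. This is the same exponent as without grouping. If the ties of the same target are broken uniformly at random, Eq. (8) applied to $S$ gives $g=\mathcal O(n^2d)$ and $K=\mathcal O(n^2)$.

Some sensitivity to ties or near-ties is unavoidable. By Eq. (9), an instance with $d^{1+c}$ groups and coefficients bounded below by $1/\mathrm{poly}(d)$ cannot survive a random relative perturbation of size $d^{-c/2}$.

## 4 Comparison with numerical data

The table shows the numbers of fully commuting groups reported in Ref. [5] for Haar-random targets, with two normalizations. We ran no new simulations.

| $n$ | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|
| $g$ | 7 | 15 | 33 | 74 | 172 | 399 | 924 |
| $g/d$ | 1.75 | 1.88 | 2.06 | 2.31 | 2.69 | 3.12 | 3.61 |
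| $g/(d\ln d)$ | 1.26 | 0.90 | 0.74 | 0.67 | 0.65 | 0.64 | 0.65 |

Each of the last three counts is about 2.32 times the previous one. This suggests $g\propto d^{1.21}$, which would make the variance $g/d$ exponential in $n$. The same counts are also close to $0.65\,d\ln d$, so the data cannot separate the two laws. Equation (9) excludes the power law as soon as the sorting keys carry relative noise of size $d^{-o(1)}$.

The logarithmic law is a rigorous upper bound for a close variant of the algorithm, which completes one group at a time and reshuffles the remaining strings after each. Iterating Eq. (3) with unit weights shows that each group takes, on average, at least a fraction $1/(d+1)$ of the remaining strings. After $\lceil(d+1)\ln(d-1)\rceil$ groups, at most $d+1$ strings remain in expectation. Hence this variant has $\mathbb E\,g\le(d+1)\ln d+d+2$.

## 5 Conclusions

Greedy grouping of Pauli operators can be almost useless or almost optimal, depending on exponentially fine details of the order. In the worst case, sorted insertion creates $d^{2-o(1)}$ groups and loses essentially the whole benefit of entangled measurements. After a small random perturbation, it comes within a factor $\mathrm{poly}(n)$ of the algebraic bound $d+1$ for every target.

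Our upper bounds require randomness in the order. They do not cover exact sorting for a Haar-random target, whose $d^2$ coefficients depend on only $\mathcal O(d)$ parameters. We conjecture $g=\Theta(d\log d)$ in that case and for a uniformly random order, where Eq. (8) is larger by a factor $n$. We also do not know whether a pure target can attain Eq. (14) without ties. Finally, Eq. (3) relies on all acceptable strings outside the span having the same completion probability. This fails for qubit-wise commutativity, which will need a different argument.

## Appendix A: Pauli coefficients of the target

We verify the three facts used in Section 3.5. The underlying properties of the cube map are classical [18].

If $y+y'=\alpha\ne0$, then $y^3+y'^3=\alpha^3+\alpha yy'$. The sum of two distinct elements of $T$ thus determines $y+y'$ and $yy'$, and hence the unordered pair. In particular $|D|=\binom{|T|}2=(\frac12-o(1))d$.

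For $u\ne0$, the expectation $\langle\psi|X^uZ^v|\psi\rangle$ vanishes unless $u=t+t'\in D$. In that case it equals $[(-1)^{v\cdot t}+(-1)^{v\cdot t'}]/|T|$. Its modulus is $2/\sqrt d$ if $u\cdot v=0$, and zero otherwise. Dividing by $\sqrt d$ gives the first fact.

For diagonal strings, $\langle\psi|Z^v|\psi\rangle=\hat T(v)/|T|$, where

$$
\hat T(v)=\sum_{t\in T}(-1)^{v\cdot t}=\sum_y(-1)^{\operatorname{tr}(\alpha y+\beta y^3)} .
$$

Here $\operatorname{tr}$ is the field trace, and $(\alpha,\beta)\neq(0,0)$ when $v\ne0$. If $\beta=0$ and $\alpha\neq0$, the sum vanishes. If $\beta\ne0$, squaring gives

$$
\hat T(v)^2=|T|\sum_{z:\ \beta z+\beta^2z^4=0}(-1)^{\operatorname{tr}(\alpha z+\beta z^3)} .
$$

The sum runs over a subspace with at most four elements, on which the exponent is linear. Therefore, for $v\ne0$,

$$
\hat T(v)^2=0\qquad\text{or}\qquad|T|\le\hat T(v)^2\le4|T|. \tag{15}
$$

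Every nonzero diagonal coefficient thus has $|b_P|\ge d^{-3/4}>2/d$. If the support of $\hat T$ were orthogonal to some $u\ne0$, we would have $T+u=T$. This contradicts the uniqueness of pair sums, and the second fact follows.

The normalized Fourier coefficients of the indicator of $D$ are $f(v)=(\hat T(v)^2-|T|)/(2d)$. By Eq. (15), $f(v)^2\le9/(4d)$ for $v\ne0$. For uniform $u$, the density $|D\cap(D+u)|/d$ has mean $(|D|/d)^2=\frac14-o(1)$. By Parseval's identity, its variance is $\sum_{v\ne0}f(v)^4\le9/(4d)$. Chebyshev's inequality gives the third fact.

## Appendix B: Variance for arbitrary experimental states

For complete sets of mutually unbiased bases, generic targets are known to have bounded variance for every $\sigma$ [19]. We prove a weaker bound that holds for any grouping chosen independently of the target.

Fix a partition of the non-identity strings into $g$ commuting groups, and let $\rho$ be Haar-random. Take $p_k=1/g$ and $m_k=1$. For every $\sigma$, the variance is at most $\|W\|_\infty$, where

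$$
W=g\sum_kH_k^2=\frac g{d^2}\sum_{P\sim P'}\mathrm{Tr}(\rho P)\,\mathrm{Tr}(\rho P')\,PP'.
$$

The sum runs over the at most $d^3$ ordered pairs that share a group.

The Haar average of $\rho^{\otimes2n}$ is the sum of all permutation operators divided by $d(d+1)\cdots(d+2n-1)$. Expanding $W^n$ and bounding the trace of each Pauli product by $d$ gives

$$
\mathbb E\,\mathrm{Tr}\,W^n\le\Big(\frac g{d^2}\Big)^nd^{\,1-2n}\sum_{\tau\in S_{2n}}d^{\,c(\tau)}N_\tau .
$$

Here $c(\tau)$ is the number of cycles of $\tau$. The number $N_\tau$ counts the choices of $n$ pairs for which the labels in each cycle sum to zero.

We claim that $N_\tau\le d^{3n-c(\tau)}$. Form a multigraph with the cycles as vertices and the $n$ pairs as edges, and treat each connected component separately.

- If the component has $r\ge2$ vertices, choose the pairs outside a spanning tree freely, then remove leaves one at a time. The constraint at a leaf determines one string of its tree edge, leaving at most $d$ choices for the partner. Relative to $d^3$ choices per edge, this saves a factor $d^{2(r-1)}\ge d^r$.
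- If the component has one vertex, choose all loops but one freely. The sum of the last pair is then fixed, leaving at most $d^2$ choices. This saves a factor $d$.

The claim follows, and so

$$
\mathbb E\,\mathrm{Tr}\,W^n\le d\,(2n)!\,(g/d)^n\le d\,(4n^2g/d)^n .
$$

Since $W\succeq0$, Markov's inequality gives $\|W\|_\infty\le16n^2g/d$ with probability at least $1-1/d$.

Combining this with Eq. (8), insertion in a uniformly random order has single-shot variance $\mathcal O(n^4)$ simultaneously for all $\sigma$, with probability at least $1-2/d$ over the order and the target.
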